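# Synchronized Defense Against Stealthy Attacks on Multiple Nodes with a Cap on Simultaneous Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-node stealthy attack game of Zhang, Zheng and Shroff, the attacker may attack $M$ nodes *on average*, and the relative timing of different nodes' resets plays no role. We ask what this timing is worth if the attacker may attack at most $M$ nodes *at every instant*. For a damage-maximizing attacker and given reset rates, we compare the long-run damage under the best defense with the average-budget value. If attacks can be paused, the attacker always obtains half of that value, and $1/2$ is sharp for every $M$. If, in addition, attack times are deterministic and all rates are equal, simultaneous periodic resets are optimal among all randomized defenses. If attacks cannot be paused, the sharp constant is $\sqrt{M^2+M}-M$, in the limit where each node's attack time is short relative to its own mean reset interval. Without this shortness assumption, the constant lies between $1/4$ and $\sqrt{M^2+M}-M$, and it tends to $1/2$ as $M\to\infty$.

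## I. Introduction

An operator who rotates many keys, or refreshes many servers, has two decisions to make. One is how often to reset each node. The other is whether to reset the nodes together or in turn.

Zhang, Zheng and Shroff [1] study the first decision. Their attacker sees every reset, needs time to compromise a node, and is never observed. Its budget $M$ bounds the time average of the number of attacks in progress. Under this budget the second decision has no effect: if a thousand nodes are reset together, the attacker may attack all of them at once and rest afterwards.

An attacker with $M$ operators or $M$ machines cannot do so. Simultaneous resets create a queue, and a node is safe while it waits in that queue. This paper asks how much the defender can gain from such queues, without spending any additional resets.

We use the following terms, which are defined formally in Section III.

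- A *capped* attacker has at most $M$ attacks in progress at any time.
- A *preemptive* attack can be paused and resumed. A *non-preemptive* attack runs until it succeeds or the node is reset, as in [1].
- A *synchronized* defense resets all nodes together, periodically.
- $A(m)$ is the damage that the average-budget attacker of [1] can inflict on a periodic defense with rates $m$.

Throughout, the attacker maximizes long-run damage, so its launch costs are zero. Our contributions are as follows (see Table I).

- A capped preemptive attacker obtains at least $A(m)/2$ against every defense with rates $m$. Node values, rates and attack-time distributions are arbitrary. The constant is attained for every $M$.
- For preemptive attacks with deterministic attack times, synchronized defense is exactly optimal when the rates are equal. For identical nodes, we solve the sequential game with a total reset budget in closed form. In contrast, when attacks are short, periodic defenses with rationally independent rates gain almost nothing from the cap.
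- For non-preemptive attacks that last at most a fraction $\epsilon$ of the node's mean reset interval, the worst-case ratio lies in $[c_M-2\epsilon,\,c_M]$, where
$$c_M=\sqrt{M^2+M}-M .$$
- For non-preemptive attacks with arbitrary attack times, the worst-case ratio lies in $[1/4,\,c_M]$ and tends to $1/2$ as $M\to\infty$. We do not determine its exact value for fixed $M$.

**Table I. Worst-case ratio of capped damage to $A(m)$**

| Attacks | Attack times | Ratio | Where |
|---|---|---|---|
| Preemptive | arbitrary | exactly $1/2$ | Theorem IV.1, Corollary V.1 |
| Non-preemptive | $\epsilon$-short | in $[c_M-2\epsilon,\,c_M]$ | Theorem VI.1 |
| Non-preemptive | arbitrary | in $[1/4,\,c_M]$, with limit $1/2$ | Theorems VI.1, VI.2 |

Section II reviews related work and Section III gives the model. Section IV treats preemptive attacks, and Section V the defender's optimal commitment. Section VI treats non-preemptive attacks. Section VII gives numerical values and Section VIII concludes. Two proofs are deferred to the Appendix.

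## II. Related Work

Stealthy takeover games originate with FlipIt [2]. Laszka et al. [3] study an observable defender facing attacks that take time, and [1] adds multiple nodes and average resource constraints. Later work considers learning the reset period [4] and timing a moving target defense [5]. Synchronized and independent moves are compared in FlipThem [6], which is extended to thresholds in [7]. There the nodes interact through the payoff, because control depends on which set of nodes is compromised. Our payoff is additive, and the nodes interact only through the attacker's capacity. We know of no earlier analysis of the game of [1] under an instantaneous cap.

Replacing a per-instant constraint by an average one is Whittle's relaxation [8]. Constant-factor guarantees relative to such relaxations are known for classes of restless bandits [9] and for Bayesian auctions [10]. In those settings the arms or buyers are independent. Here an opponent correlates the nodes deliberately, and the gap does not vanish as the capacity grows.

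Several of our tools come from scheduling. Lemma IV.2 starts from McNaughton's wrap-around rule, and Theorem V.1 uses his theorem on preemption [11]. Theorem V.1 is also similar in spirit to the critical-instant theorem of Liu and Layland [12], by which simultaneous releases maximize a task's response time under fixed priorities. Our statement concerns long-run weighted damage, several workers and a best-responding attacker. The blocking estimate in Lemma VI.1 is standard in non-preemptive scheduling; see, e.g., [13]. The proof of Theorem VI.2 uses the usual device of scaling down a fractional solution and applying a Chernoff bound.

## III. Game Model

### A. Basic Model

There are $N$ nodes, all secure at time $0$. Node $i$ causes damage $r_i>0$ per unit time while it is compromised. A reset makes the node secure and erases all attack progress on it. The resets of a node divide time into its *cycles*.

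In cycle $n$, node $i$ is compromised once it has been under attack for a total time $\alpha_{i,n}>0$. These times are independent, and those of node $i$ are distributed as $\alpha_i$. The attacker learns about $\alpha_{i,n}$ only by attacking in that cycle.

The *damage* of a pair of strategies is
$$\liminf_{T\to\infty}\frac1T\,E\Big[\sum_i r_i\int_0^T \mathbf 1\{i\text{ is compromised at }t\}\,dt\Big].$$

### B. Defender's Problem

A *defense* is any random collection of reset times, finite on bounded intervals. It may be correlated across time and across nodes. Since the defender receives no feedback, the defense is independent of the attack times and of the attacker's private randomness.

Let $L_i(T)$ be the number of resets of node $i$ in $(0,T]$. A defense *has rates* $m=(m_1,\dots,m_N)$, with $m_i>0$, if
$$\limsup_{T\to\infty}E[L_i(T)]/T\le m_i\quad\text{for all } i.$$
A *periodic* defense resets node $i$ every $1/m_i$ time units, with an arbitrary phase.

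The defender commits to a defense, and the attacker responds knowing its distribution. Fixing $m$ fixes the allowance for the defender's budget and move costs, so it isolates the effect of timing.

### C. Attacker's Problem

The attacker has an integer number $M\ge1$ of *workers*. At any time, each worker attacks at most one node, and each node is attacked by at most one worker. The attacker observes resets and node states, may randomize, and changes its allocation finitely often on bounded intervals. Resets at time $t$ take effect before its decisions at time $t$.

Let $H_{\rm pre}(m)$ be the infimum, over defenses with rates $m$, of the supremum of the damage over preemptive attack strategies. Define $H_{\rm np}(m)$ in the same way for non-preemptive strategies.

Put $h_i(x)=E[\min(\alpha_i,x)]$, and define the *load* of node $i$ by
$$u_i=m_i\,h_i(1/m_i)\in(0,1].$$
Our benchmark is the attacker's problem of [1, Section IV-C] with zero launch costs:
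$$A(m)=\max\Big\{\sum_i p_ir_i(1-u_i)\;:\;\sum_i p_iu_i\le M,\ \ 0\le p_i\le1\Big\}.\tag{1}$$

The load is defined through a periodic defense, but it bounds the attacker's work against every defense.

**Lemma III.1.** *Against a defense with rates $m$, the expected time spent attacking node $i$ during $[0,T]$ is at most $u_iT+o(T)$, uniformly over attack strategies.*

*Proof.* The function $h_i$ is concave and $h_i(0)=0$. A supporting line at $1/m_i$ therefore gives $h_i(x)\le a+bx$, with $a\ge0$ and $am_i+b=u_i$.

The resets cut $[0,T]$ into $L_i(T)+1$ intervals, of lengths $X_n$. The time spent on node $i$ is at most $\sum_n\min(\alpha_{i,n},X_n)$. Given the defense, this sum has expectation
$$\sum_nh_i(X_n)\le a\,(L_i(T)+1)+bT.$$
Taking expectations proves the claim. ∎

**Lemma III.2.** *Against a periodic defense with rates $m$, a non-preemptive attacker obtains at most $A(m)$. The same holds for a preemptive attacker if attack times are deterministic.*

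*Proof.* Consider a non-preemptive attack on node $i$ that starts $y\le1/m_i$ time units before the next reset. Its expected work is $h_i(y)\le u_i/m_i$, and the expected compromised time is $y-h_i(y)$. Concavity gives $h_i(y)\ge u_iy$. So the expected compromised time is at most $(1-u_i)/u_i$ times the expected work.

Both bounds also hold for preemptive attacks with deterministic $\alpha_i$, since a success uses work $\alpha_i$ and yields time at most $1/m_i-\alpha_i$.

Let $w_i$ be the expected work on the full-length cycles of node $i$ in $[0,T]$. Then $w_i\le u_iT$ and $\sum_iw_i\le MT$, so $p_i=w_i/(u_iT)$ is feasible in (1). The expected damage up to time $T$ is thus at most $TA(m)+O(1)$. ∎

## IV. Preemptive Attacks

We first bound the damage by the value of a one-shot scheduling problem. We then compare that value with (1).

### A. Priority Lists

**Definition IV.1.** A *list assignment* gives each worker an ordered list of nodes, with no node listed twice. For a listed node $i$, let $S_i$ be the total load of $i$ and the nodes before it on its list. Define
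$$\Phi(m)=\max_{\text{list assignments}}\ \sum_{i\text{ listed}}r_i(1-S_i).$$

**Lemma IV.1.** $H_{\rm pre}(m)\ge\Phi(m)$.

*Proof.* Let each worker always attack the first secure node on its list. Whenever a listed node $i$ is secure, its worker is attacking $i$ or a node before it. By Lemma III.1, the expected time for which $i$ is secure in $[0,T]$ is at most $S_iT+o(T)$. ∎

This strategy uses no information about future resets.

### B. Half of the Average-Budget Value

A solution of (1) need not split into $M$ groups of load at most one. The next lemma handles the nodes that do not fit.

**Lemma IV.2.** *There are an optimal solution $p$ of (1) and disjoint sets $I_1,\dots,I_M$ of nodes with $p_i=1$, called residents, with total loads $\ell_1,\dots,\ell_M\le1$, such that the following holds. One can randomly give each worker at most one non-resident, called its guest, so that:*

1. *no node is a guest of two workers;*
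2. *each non-resident $i$ is a guest with probability $p_i/2$;*
3. *the load $x_k$ of worker $k$'s guest, taken as $0$ if there is none, satisfies $E[x_k]\le(1-\ell_k)/2$.*

*Proof.* Problem (1) is a fractional knapsack problem, so it has an optimal solution with at most one fractional coordinate. Represent the nodes with $p_i>0$ by consecutive intervals of lengths $p_iu_i$ in $[0,M]$, starting at $0$, with the fractional node last. Let $I_k$ consist of the nodes with $p_i=1$ whose intervals lie in $[k-1,k]$.

The integers cut each remaining interval into a first piece and possibly a second piece, both of positive length. The segment $[k-1,k]$ contains at most one second piece, because such a piece starts at $k-1$. It also contains at most one first piece. Indeed, a first piece either ends at $k$ or belongs to the last node, so no other interval follows it in that segment.

Toss one fair coin to select either all first pieces or all second pieces. If a selected piece of node $i$ has length $\lambda$ and lies in $[k-1,k]$, make $i$ the guest of worker $k$ with probability $\lambda/u_i$.

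Each worker gets at most one guest, and properties 1 and 2 hold. Moreover, $E[x_k]$ is half the total length of the pieces in $[k-1,k]$. That length is at most $1-\ell_k$. ∎

**Theorem IV.1.** *For all values, rates and attack-time distributions, and every $M\ge1$,*
$$H_{\rm pre}(m)\ge\Phi(m)\ge\tfrac12A(m).$$

*Proof.* Apply Lemma IV.2. Each worker lists its guest first, followed by its residents in an independent, uniformly random order.

A non-resident $i$ contributes $\frac12p_ir_i(1-u_i)$ in expectation. For a resident $i\in I_k$,
$$E[1-S_i]=1-u_i-\frac{\ell_k-u_i}{2}-E[x_k]\ge\frac{1-u_i}{2}.$$
The expected value of the assignment is therefore at least $A(m)/2$. Lemma IV.1 gives the first inequality. ∎

## V. Sequential Game

In this section attack times are deterministic, and attacks are preemptive unless stated otherwise. We use the following theorem of McNaughton [11].

> Suppose that jobs with fixed processing times and positive weights are all available at time $0$ on $M$ identical machines. For every preemptive schedule, there is a non-preemptive schedule whose weighted sum of completion times is no larger.

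**Theorem V.1.** *Suppose that attack times are deterministic and $m_1=\dots=m_N$. Then $H_{\rm pre}(m)=\Phi(m)$, and the synchronized defense is optimal among all defenses with rates $m$.*

*Proof.* Let $X=1/m_1$, and consider any realization of one period of the synchronized defense. Let $Q$ be the set of nodes compromised in this period, at times $t_i\le X$ measured from its start. The damage in the period is $\sum_{i\in Q}r_i(X-t_i)$.

The work on $Q$ forms a preemptive schedule of jobs with lengths $\alpha_i=u_iX$. By McNaughton's theorem, some list assignment of $Q$ satisfies $\sum_Qr_iS_iX\le\sum_Qr_it_i$. So the damage in each period is at most $X\Phi(m)$. Lemma IV.1 gives the matching bound for every defense. ∎

For identical nodes, the rates can be optimized as well.

**Theorem V.2.** *Let all nodes have value $r$ and deterministic attack time $\alpha$. Consider all defenses with $\limsup_T E[\sum_iL_i(T)]/T\le B$, where $B>0$. Against a preemptive attacker, the synchronized defense with period $N/B$ is optimal. Its damage is*
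$$r\sum_{j=1}^N\Big(1-\Big\lceil\frac jM\Big\rceil\frac{\alpha B}{N}\Big)^+ .\tag{2}$$

*Proof.* There are $M$ list positions at each depth, so (2) equals $\Phi$ at the rates $m_i=B/N$. By Theorem V.1, the synchronized defense achieves (2).

Now fix any defense within the budget. Number the list positions so that position $j$ has depth $\lceil j/M\rceil$. Place the nodes in positions $1,\dots,N$ by a uniformly random permutation, and keep only the positions whose term in (2) is positive. Use the strategy of Lemma IV.1.

The work on node $i$ up to time $T$ is at most $\alpha(L_i(T)+1)$, and the permutation is independent of the defense. Hence the expected work on the node in any given position is at most $\alpha BT/N+o(T)$. The node in position $j$ is therefore secure for an expected time of at most $\lceil j/M\rceil\alpha BT/N+o(T)$. Summing over the positions gives (2). ∎

**Corollary V.1.** *For every $M$, the constant $1/2$ in Theorem IV.1 is attained. This remains true when the rates are optimized under a total budget in both models.*

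*Proof.* Take $N=KM$ identical nodes, where $K\ge2$ is an integer, and let $B=M/\alpha$. Every rate vector within this budget has $\sum_iu_i\le M$. Hence
$$A(m)=r\Big(N-\sum_iu_i\Big)\ge rM(K-1),$$
with equality at the rates $m_i=B/N$. Expression (2) equals
$$rM\sum_{d=1}^K(1-d/K)=\tfrac12\,rM(K-1).\qquad\blacksquare$$

In this example, a defender who resets the nodes in turn, $M$ of them every $\alpha$ time units, suffers the full damage $rM(K-1)$. Each batch arrives just as the workers become free. Synchronization halves the damage with the same number of resets.

The example also shows why we measure damage rather than the attacker's profit. Suppose each attack had launch cost $r(K-2)\alpha$. Against the synchronized defense, a capped attacker would earn $Mr\alpha$ per period, while the average-budget attacker would earn $KMr\alpha$. So no constant ratio holds for profit.

The next result shows that the gain depends on coordination between the nodes. Its proof is in Appendix A.

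**Proposition V.1.** *Suppose that attack times are deterministic, that $m_i\alpha_i\le\epsilon$ for all $i$, and that $m_1,\dots,m_N$ are linearly independent over $\mathbb Q$. Against a periodic defense with these rates and any phases, a preemptive attacker obtains at least $(1-12\epsilon^{1/5})A(m)$.*

For large $K$, an arbitrarily small perturbation of the periods in Corollary V.1 can therefore nearly double the long-run damage.

## VI. Non-Preemptive Attacks

Theorem IV.1 relies on random priorities. Without preemption, a long attack blocks its worker through many cycles of a frequently reset node, whatever priority that node has. The defender can exploit this to push the ratio below $1/2$.

Write $c=c_M$. We will use the facts
$$0<c<\tfrac12,\qquad c^2+2cM=M.\tag{3}$$

### A. Short Attacks

**Definition VI.1.** An instance, including its rates, is *$\epsilon$-short* if there are constants $\bar\alpha_i$ with $\alpha_i\le\bar\alpha_i$ almost surely and $m_i\bar\alpha_i\le\epsilon$ for all $i$.

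This condition compares each node only with itself. Different nodes may operate on arbitrarily different time scales.

**Theorem VI.1.** *For every $M\ge1$ and $\epsilon>0$, every $\epsilon$-short instance satisfies*
$$H_{\rm np}(m)\ge(c_M-2\epsilon)A(m).$$
*Conversely, the infimum of $H_{\rm np}(m)/A(m)$ over $\epsilon$-short instances with $A(m)>0$ is at most $c_M$, even for deterministic attack times.*

For the lower bound, number the nodes so that $\bar\alpha_1\ge\dots\ge\bar\alpha_N$, and order every list by increasing index. With this order, blocking costs little.

**Lemma VI.1.** *In an $\epsilon$-short instance, let each worker, whenever it is free, start an attack on the first secure node of its list. Against any defense with rates $m$, a listed node $i$ is compromised for an expected time of at least $(1-S_i-\epsilon)T-o(T)$ in $[0,T]$.*

*Proof.* While $i$ is secure, its worker is busy. By Lemma III.1, attacks on $i$ and earlier nodes take expected time at most $S_iT+o(T)$.

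Suppose that $i$ is secure while the worker attacks a later node $j$. Then $i$ was compromised when this attack began. So $i$ was reset within the last $\bar\alpha_j\le\bar\alpha_i$ time units. Such times have measure at most $\bar\alpha_iL_i(T)$, whose expectation is at most $\epsilon T+o(T)$. ∎

The order is now fixed, so the attacker must save good list positions for nodes of large index. Think of $z_k$ as one minus the expected load already placed on list $k$. The next lemma describes how to use up these capacities. It pairs the last positions of one worker with the first positions of the next.

**Lemma VI.2.** *There is a continuous path $z:[0,M]\to[0,1]^M$ with $z(0)=(1,\dots,1)$ and nonincreasing coordinates such that, for all $\sigma\le\sigma'$,*
$$\sum_k\big(z_k(\sigma)^2-z_k(\sigma')^2\big)=2c(\sigma'-\sigma),\tag{4}$$
$$\sum_k\big(z_k(\sigma)-z_k(\sigma')\big)\le\sigma'-\sigma.\tag{5}$$

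*Proof.* First lower $z_1$ from $1$ to $c$. Then, for $k=1,\dots,M-1$ in turn, move $(z_k,z_{k+1})$ from $(c,1)$ to $(0,c)$ along
$$z_k=c-c\sin\theta,\qquad z_{k+1}=c+(1-c)\cos\theta,\qquad0\le\theta\le\pi/2 .$$

Along this path, $\sum_kz_k^2$ decreases strictly from $M$ to $c^2$. By (3), $c^2=M-2cM$. We may therefore parametrize the path by $\sigma\in[0,M]$ so that $\sum_kz_k(\sigma)^2=M-2c\sigma$. This gives (4).

The quantity $\sum_k(z_k-c)^2$ is nonincreasing along the path. This is clear on the initial segment. On each arc, the two moving terms sum to $c^2\sin^2\theta+(1-c)^2\cos^2\theta$, which decreases because $c<1/2$. Expanding the squares gives
$$2c\sum_k\big(z_k(\sigma)-z_k(\sigma')\big)\le\sum_k\big(z_k(\sigma)^2-z_k(\sigma')^2\big).$$
Together with (4), this proves (5). ∎

We now prove Theorem VI.1.

*Proof of the lower bound.* We may assume $2\epsilon<c$. Let $p$ be optimal in (1). Put $\sigma_i=\sum_{j\le i}p_ju_j\in[0,M]$, and define
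$$\pi_{ik}=\frac{z_k(\sigma_{i-1})-z_k(\sigma_i)}{u_i}\ge0 .$$
By (5), $\sum_k\pi_{ik}\le p_i\le1$. Independently for each node $i$, place it on list $k$ with probability $\pi_{ik}$, and leave it unlisted with the remaining probability.

Given that $i$ is on list $k$, the expected load before it is
$$\sum_{j<i}\pi_{jk}u_j=1-z_k(\sigma_{i-1}).$$
Also $u_i\le m_i\bar\alpha_i\le\epsilon$. By Lemma VI.1, the expected long-run fraction of time for which $i$ is compromised is at least
$$\sum_k\pi_{ik}\big(z_k(\sigma_{i-1})-2\epsilon\big).$$
Since $a(a-b)\ge(a^2-b^2)/2$ for all real $a,b$, equation (4) gives
$$\sum_k\pi_{ik}z_k(\sigma_{i-1})\ge\frac1{2u_i}\sum_k\big(z_k(\sigma_{i-1})^2-z_k(\sigma_i)^2\big)=c\,p_i .$$
The damage is therefore at least $(c-2\epsilon)\sum_ip_ir_i\ge(c-2\epsilon)A(m)$. ∎

*Proof of the upper bound.* For a large integer $n$, take:

- $nM$ *slow* nodes, each with value $1/n$, attack time $1/n$ and rate $1$;
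- one *fast* node, with value $c$, attack time $n^{-4}$ and rate $n^2$.

This instance is $\epsilon$-short once $n\ge1/\epsilon$. Its total load is $M+n^{-2}$. Taking every $p_i=M/(M+n^{-2})$ in (1) gives $A(m)\ge M+c-o(1)$ as $n\to\infty$.

Reset the slow nodes at integer times, and the fast node at multiples of $n^{-2}$. Consider any realization of one unit period. Let $\nu(s)\le M$ be the number of slow nodes under attack at time $s\in[0,1]$ of this period.

A successful slow attack on $[t,t+1/n]$ causes damage
$$\frac1n\Big(1-t-\frac1n\Big)\le\int_t^{t+1/n}(1-s)\,ds.$$
So the slow nodes contribute at most $\int_0^1\nu(s)(1-s)\,ds$.

Suppose the fast node is compromised at a time $s$ with $\nu(s)=M$. It was under attack earlier in its current cycle, and at that time $\nu\le M-1$. Hence a slow attack started during this fast cycle. At most $nM$ slow attacks start in the period, so such times $s$ have measure at most $nM\cdot n^{-2}=M/n$.

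The damage in the period is therefore at most
$$\int_0^1\max\{M(1-s),\ (M-1)(1-s)+c\}\,ds+\frac{cM}n=\frac{M+c^2}{2}+\frac{cM}{n}.$$
By (3), $(M+c^2)/2=c(M+c)$. Thus $H_{\rm np}(m)/A(m)\le c+o(1)$. ∎

### B. Arbitrary Attack Times

Without a bound on the attack times, Lemma VI.1 is unavailable. Two other strategies still give guarantees that are uniform over all instances.

**Theorem VI.2.** *For all values, rates and attack-time distributions, and every $M\ge1$,*
$$H_{\rm np}(m)\ge\max\left\{\frac14,\ \frac12\Big(1-\sqrt{\tfrac{\ln M}{M}}\Big)\Big(1-\tfrac1{\sqrt M}\Big)\right\}A(m).$$

The proof is in Appendix B. Since $c_M<1/2$, Theorems VI.1 and VI.2 together show that the worst-case ratio over all instances tends to $1/2$ as $M\to\infty$.

## VII. Numerical Results

Table II evaluates (1) and (2) for twelve identical nodes with $r=\alpha=1$, each reset once every six time units.

**Table II. Damage for $N=12$ and $B=2$**

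| $M$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Average budget, equal rates | 5 | 10 | 10 | 10 | 10 | 10 |
| Cap, synchronized defense | 2.5 | 5 | 7 | 8 | 9 | 10 |

The average budget is slack for $M>2$. Synchronization nevertheless keeps reducing the damage until the attacker has a worker for every node.

For short non-preemptive attacks, the limiting constants are $c_1=\sqrt2-1\approx0.414$, $c_2\approx0.449$, $c_5\approx0.477$ and $c_{10}\approx0.488$. In general, $c_M=\frac12-\frac1{8M}+O(M^{-2})$.

## VIII. Conclusion

When simultaneous attacks are capped, the relative timing of resets matters. At fixed rates, it can reduce a preemptive attacker's damage to half of the average-budget value, and no further. With deterministic attack times and equal rates, synchronization is the best timing against this attacker. For non-preemptive attacks, the corresponding constant is $\sqrt{M^2+M}-M$ in the limit of short attacks.

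Two questions remain open. One is the exact non-preemptive constant for fixed $M$ and arbitrary attack times. The other is the form of the optimal defense when the rates are unequal.

## IX. Appendix

### A. Proof of Proposition V.1

Put $\delta=\epsilon^{1/5}$. We may assume $\delta<1/12$, so that $u_i=m_i\alpha_i\le\epsilon\le\delta$.

*Choosing the lists.* Take an optimal solution of (1) with at most one fractional coordinate. Its support has total load at most $M+\epsilon$ and total value $\sum r_i\ge A(m)$. Place these nodes as consecutive arcs of lengths $u_i$ on a circle of circumference $M+\epsilon$, and rotate the arcs uniformly at random. Give worker $k$ the nodes whose arcs lie in $[k-1,k-\delta]$.

Each node is kept with probability $M(1-\delta-u_i)/(M+\epsilon)\ge1-3\delta$. So some rotation gives groups of load at most $1-\delta$ each, with total value at least $(1-3\delta)A(m)$.

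Order each group by increasing attack time. Use the strategy of Lemma IV.1, ignoring each node until its first reset. It suffices to show that every listed node is secure for a long-run fraction of time at most $9\delta$.

*Bounding the secure time.* Fix a listed node $i$, and let $P$ consist of $i$ and the nodes before it. Put $y_n=(1+\delta/2)^n\,\delta/m_i$ for $n\ge0$. The times within $y_0$ after a reset of $i$ have density $\delta$.

Let $t$ be any other time, after the first reset of $i$, at which $i$ is secure. Let $[s,t]$ be the maximal interval ending at $t$ on which the worker continuously attacks nodes of $P$. Then $t-s\ge y_0$. Just before $s$, no node of $P$ was waiting for the worker. So all work in $[s,t]$ belongs to cycles that start in $[s,t]$.

Extend the periodic resets to negative times, and define
$$W_t(y)=\sum_{j\in P}\alpha_j\cdot\#\{\text{resets of }j\text{ in }[t-y,t]\}.$$
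We have shown that $W_t(t-s)\ge t-s$. Choosing $n\ge1$ with $y_{n-1}\le t-s<y_n$ gives
$$W_t(y_n)\ge y_{n-1}\ge(1-\delta/2)\,y_n.\tag{6}$$
Since $W_t(y)\le(1-\delta)y+\sum_{j\in P}\alpha_j$, inequality (6) can hold only for $n$ in a finite set that does not depend on $t$.

For fixed $n$, the event (6) is a finite union of boxes in the phase vector $(m_jt\bmod1)_{j\in P}$. By the Kronecker–Weyl theorem, rational independence makes this vector equidistributed on the torus. So the time density of (6) equals its probability under independent uniform phases.

Under such phases, the count for node $j$ is $\lfloor m_jy_n\rfloor$ plus a Bernoulli variable. It has mean $m_jy_n$ and variance at most $m_jy_n$. Hence $W_t(y_n)$ has mean at most $(1-\delta)y_n$, and variance at most $\sum_{j\in P}\alpha_j^2m_jy_n\le\alpha_iy_n$. By Chebyshev's inequality, the total density of the events (6) is at most
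$$\sum_{n\ge1}\frac{4\alpha_i}{\delta^2y_n}=\frac{8u_i}{\delta^4}\le8\delta .$$
The damage is therefore at least $(1-9\delta)(1-3\delta)A(m)\ge(1-12\delta)A(m)$. ∎

### B. Proof of Theorem VI.2

*The bound $1/4$.* Suppose a worker serves a fixed group of nodes and never idles while one of them is secure. By Lemma III.1, each member is compromised for an expected long-run fraction of at least one minus the load of the group.

Draw the guests as in Lemma IV.2. Consider a worker with resident load $\ell$ and guest load $x$. Put
$$q=\min\Big\{1,\frac{1-x}{2\ell}\Big\},$$
with $q=1$ if $\ell=0$. This value maximizes $q(1-x-q\ell)$ on $[0,1]$. Form the group from the guest, if there is one, and from each resident independently with probability $q$.

Given the guests, the guest's fraction is at least $1-x-q\ell\ge(1-x)/2$. A non-resident $i$ thus has expected fraction at least $p_i(1-u_i)/4$.

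Given the guests, a resident $i$ has fraction at least
$$\begin{aligned}q\big(1-x-u_i-q(\ell-u_i)\big)&=q(1-x-q\ell)-q(1-q)u_i\\&\ge\frac{1-x}{2}-\frac\ell4-\frac{u_i}4 .\end{aligned}$$
Here we compared the first term with its value at $q=1/2$, and used $q(1-q)\le1/4$. Since $E[x]\le(1-\ell)/2$, the expectation is at least $(1-u_i)/4$. Summing over the nodes gives damage at least $A(m)/4$.

*The bound for large $M$.* The second bound is trivial for $M=1$. Let $M\ge2$, put $\delta=\sqrt{(\ln M)/M}$, and let $p$ be optimal in (1). We first define *virtual* attacks, which ignore the cap. Their random delays spread each node's expected load over its cycle.

Select node $i$ with probability $(1-\delta)p_i$, independently across nodes. Put $K_i=\lfloor1/u_i\rfloor$. In each cycle of a selected node, choose each index $j\in\{0,\dots,K_i-1\}$ with probability $u_i$, and make no virtual attack with the remaining probability. Given $j$, wait for the sum of $j$ privately drawn independent copies of $\alpha_i$. Then start a virtual attack, unless the cycle has already ended.

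Let $0=Y_0<Y_1<\cdots$ be the partial sums of independent copies of $\alpha_i$. Given $j$, the virtual attack occupies an interval distributed as $[Y_j,Y_{j+1})$, truncated at the end of the cycle. These intervals are disjoint for different $j$. Hence, given the defense, a selected node is under virtual attack at any fixed time with probability at most $u_i$.

In a cycle of length $X$, the expected virtual compromised time of a selected node is
$$g_i(X)=u_i\sum_{j=1}^{K_i}E\big[(X-Y_j)^+\big].$$
Truncating each summand of $Y_j$ at $X$ shows that $E[(X-Y_j)^+]\ge X-jh_i(X)$. Put $\beta=1-K_iu_i\in[0,u_i)$. Then
$$m_i\,g_i(1/m_i)\ge u_i\sum_{j=1}^{K_i}(1-ju_i)=\frac{1-u_i}{2}+\frac{\beta(u_i-\beta)}2\ge\frac{1-u_i}2 .$$

The function $g_i$ is convex and $g_i(0)=0$. A supporting line at $1/m_i$ gives $g_i(X)\ge bX-a$, with $a\ge0$ and $b-am_i\ge(1-u_i)/2$. Summing over cycles as in Lemma III.1, a selected node is virtually compromised for an expected time of at least $(1-u_i)T/2-o(T)$. So the virtual damage is at least $(1-\delta)A(m)/2$.

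We now enforce the cap. Carry out a virtual attack if, at its starting time, fewer than $M$ other virtual attacks are active, counting those that start at the same time. Otherwise, only simulate it, with a privately drawn duration. At most $M$ real attacks are then active at any time.

In both cases the duration is a fresh copy of $\alpha_i$, independent of the past. So the joint law of the virtual processes is unchanged. In particular, given the defense, they are independent across nodes.

Condition on the defense and on the whole virtual process of node $i$. At each of its starting times, the number of other active virtual attacks is a sum of independent Bernoulli variables. Its mean is at most $(1-\delta)\sum_jp_ju_j\le(1-\delta)M$. By the Chernoff bound, this number reaches $M$ with probability at most
$$e^{\delta M}(1-\delta)^M\le e^{-\delta^2M/2}=M^{-1/2}.$$
The real damage is therefore at least $\frac12(1-\delta)(1-M^{-1/2})A(m)$. ∎
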